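\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4}

\newtheorem{ntn}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title{A polylogarithmic approximation of recoverable robustness for difference constraints based on hub location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recoverable robustness asks for a plan that can be repaired cheaply, and to a good solution, in every scenario. For linear programs with uncertain right-hand side, such a plan can be computed if the extreme points of the uncertainty set can be listed. This excludes budgeted and ellipsoidal sets.

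We treat these sets for all linear programs with difference constraints, a class that contains aperiodic timetabling and project scheduling. Given a bound on the objective, a deterministic polynomial-time algorithm finds a plan whose worst-case recovery costs are at most the optimal ones for the uncertainty set enlarged by a factor $O(\log^5 m\log\log m)$, where $m$ is the size of the network. The algorithm also finds a small core set of scenarios that certifies the lower bound. We show that a factor $\log^{\Omega(1)}m$ is unavoidable unless NP has quasi-polynomial algorithms.

The main step is a polylogarithmic approximation for a non-convex hub location problem on capacitated circulations, which we reduce to finding a negative cycle.
\end{abstract}

\section{Introduction}

Recoverable robustness \cite{LLMS09} describes planning processes of the following kind. A timetable is published, some activities then take longer than expected, and the timetable is repaired. Carrizosa, Goerigk and Sch\"obel \cite{CGS16} study the quality of the repaired solution and the size of the repair as two objectives. They show that, for a fixed quality level, the best plan solves a center location problem with one demand region per scenario. They then ask when a small core set of scenarios can replace the uncertainty set. For linear programs with uncertain right-hand side the extreme points suffice, and $n+1$ of them determine the optimal recovery costs, where $n$ is the number of variables \cite[Theorems 2, 5 and 6]{CGS16}. Timetabling and project scheduling are their leading applications.

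This leaves open how to \emph{find} the scenarios that matter. If any $\Gamma$ activities may be delayed, the number of extreme points is exponential in $\Gamma$, and an ellipsoid has infinitely many. To our knowledge, the available guarantees for timetabling with such sets and a general linear objective lose a power of the problem size.

\smallskip

\textit{Our contributions.}
We solve this problem up to a polylogarithmic factor for linear programs with difference constraints, with an arbitrary network and an arbitrary linear objective. Let $r_\eps(x,\cU)$ be the worst-case cost of recovering a plan $x$ to a solution of objective value at most $\eps$, and let $r^*_\eps(\cU)$ be its minimum over $x$. In deterministic polynomial time we compute a plan $x$ and a set $\cU'\subseteq\cU$ of at most $n+1$ scenarios with
\begin{equation}\label{eq:main}
r_\eps(x,\cU/\kappa)\ \le\ r^*_\eps(\cU')\ \le\ r^*_\eps(\cU),
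\end{equation}
where $\kappa=O(\log^5m\log\log m)$ for a network of size $m$. This holds for budgeted sets, axis-parallel ellipsoids and other separable convex sets, and for the Manhattan, Euclidean and maximum distances (Theorem~\ref{th:main} and Corollary~\ref{cor:general}). Only the uncertainty set is scaled; neither objective is relaxed. The method also covers adjustable robust linear programs whose recourse consists of difference constraints (Theorem~\ref{th:penalty}). Conversely, a polylogarithmic factor is necessary under a standard complexity assumption (Theorem~\ref{th:hard}).

The proof rests on a second link to location planning. Finding a bad scenario means opening a few hubs in a capacitated network so that a cheap circulation passes through them as often as possible. We show that, at a polylogarithmic loss, the hubs can be visited one after another by a flow of fixed value. Such a sequence can be found by dynamic programming.

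\smallskip

\textit{Overview.}
Section~\ref{sec:model} introduces the model and discusses earlier work. We derive the hub location problem in Section~\ref{sec:hub} and solve it in Section~\ref{sec:solve}. Section~\ref{sec:reduction} turns this into the reduction \eqref{eq:main}. Lower bounds follow in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} collects the results and open questions.

\section{Recoverable robustness for difference constraints}\label{sec:model}

\subsection{Uncertain scheduling problems}

We are given a digraph with \emph{events} $0,1,\dots,n$ as vertices and a set $A$ of \emph{activities} as arcs. For $y\in\R^n$ we put $y_0=0$ and $\nabla_ay=y_{v'}-y_v$ for $a=(v,v')$. In scenario $\xi\in\R^A_{\ge0}$ the problem is
\[
\mbox{P($\xi$)}\qquad \min\{c^\top y:\ \nabla_ay\ge l_a+\xi_a\ \mbox{ for all } a\in A\}.
\]
The graph may have cycles, and $l$ and $c$ may have arbitrary signs. Deadlines and maximum time lags are therefore included, and the objective may be a makespan or a total passenger travel time. All data are rational. We use the conventions $1/0=\infty$ and $\infty\cdot0=0$, and write $w(B)=\sum_{b\in B}w_b$ for any vector $w$.

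\begin{ntn}
Let $\Gamma$ be a positive integer and $\cB$ a finite set of \emph{disturbances}. Each $b\in\cB$ belongs to an activity $a(b)$ and has a size $\delta_b>0$ and a weight $w_b\in\{1,\dots,\Gamma\}$. The \emph{budgeted set} $\cU$ consists of all $\xi$ with
\[
\xi_a=\sum_{b:\,a(b)=a}\zeta_b\delta_b,\qquad \zeta\in[0,1]^{\cB},\qquad w^\top\zeta\le\Gamma.
\]
\end{ntn}

One disturbance per activity and unit weights give the set of Bertsimas and Sim \cite{BS04}. Negative deviations only relax P($\xi$) and are omitted. \emph{Polynomial time} means polynomial in the encoding length and in $\Gamma$. For unit weights, and for the sets in Corollary~\ref{cor:general}, $\Gamma$ is at most linear in the size of the input.

\subsection{Model formulation}

A plan $x$ is chosen from a polyhedron $\X\subseteq\R^n$. We assume that $\X$ contains an optimal solution $x^0$ of P($0$), and put $z^*=c^\top x^0$. Changing $x$ to $y$ costs $d(x,y)=\gamma(y-x)$, where
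\begin{equation}\label{eq:gauge}
\gamma(z)=\min\Big\{r\ge0:\ \sum_i u_i\,(\pm z_{v_i}-\beta_ir)^+\le r\Big\}.
\end{equation}
Each of the finitely many terms has a given sign, an event $v_i$, and numbers $u_i\in(0,\infty]$ and $\beta_i\ge0$; the minimum of the empty set is $\infty$. We call such recovery costs \emph{separable}. The function $\gamma$ is convex and positively homogeneous. Examples are weighted Manhattan and maximum norms, and the weighted total delay when no event may be moved to an earlier time. Let $m$ be the total number of events, activities, disturbances and terms in \eqref{eq:gauge}.

The biobjective problem (Rec) of \cite{CGS16} chooses $x\in\X$ and a feasible solution $y(\xi)$ of every P($\xi$), so as to minimize
\[
\Big(\sup_{\xi\in\cU}c^\top y(\xi),\ \sup_{\xi\in\cU}d(x,y(\xi))\Big).
\]
As in \cite{CGS16}, we bound the first objective by $\eps$ and write
\begin{gather*}
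\G_\eps(\xi)=\{y:\ \nabla y\ge l+\xi,\ c^\top y\le\eps\},\\
r_\eps(x,\cU)=\sup_{\xi\in\cU}d(x,\G_\eps(\xi)),\qquad r_\eps^*(\cU)=\inf_{x\in\X}r_\eps(x,\cU),
\end{gather*}
with $d(x,\emptyset)=\infty$. For finite $\cU$, the radius $r^*_\eps(\cU)$ is the value of a linear program.

\begin{example}
Let $c=0$, let $\X$ be the set of nominally feasible timetables whose planned travel time is below a given bound, and let $d$ be the weighted total delay. We obtain the trade-off between planned travel time and worst-case delay that underlies recoverable robust timetabling \cite{LLMS09}.
\end{example}

A loss in the two objectives can be exchanged for a smaller uncertainty set.

\begin{lemma}\label{le:scale}
Let $e\ge0$, $t\ge1$, $x\in\X$ and $x'=x^0+(x-x^0)/t$. Then $x'\in\X$ and $r_{z^*+e}(x',\cU/t)\le r_{z^*+te}(x,\cU)/t$.
\end{lemma}

\begin{proof}
The set $\X$ is convex. If $y\in\G_{z^*+te}(\xi)$, then $y'=x^0+(y-x^0)/t$ lies in $\G_{z^*+e}(\xi/t)$, and $d(x',y')=d(x,y)/t$.
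\end{proof}

\subsection{Relation to earlier approximation results}

The number $\kappa$ in \eqref{eq:main} is a \emph{tightness factor} in the sense of \cite{BEN09}. Some scaling of $\cU$ is needed, since it is already hard to decide whether $r^*_\eps(\cU)$ is finite (Theorem~\ref{th:hard}). For unit weights and $\Gamma\le|\cB|$, two factors are immediate. The scenarios with a single disturbance give $\Gamma$, and the scenario that spreads the budget evenly gives $|\cB|/\Gamma$. The better of the two can be of order $\sqrt m$.

Logarithmic and polylogarithmic guarantees are known for two-stage \emph{covering} problems, where the recourse matrix is nonnegative \cite{FJMM07,EG21,EFG21}. El Housni and Goyal \cite{EG21} show that their guarantee for affine policies fails without this assumption. They ask for approximation algorithms when the recourse matrix has negative entries, and in particular for network matrices. We give such an algorithm for transposed incidence matrices of digraphs. Example~\ref{ex:flow} describes an obstacle for the incidence matrices themselves.

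In scheduling, the worst-case makespan under a budget is a longest path problem \cite{Min09}, and convergent bounds for more general sets are developed in \cite{WKR12}. Recoverable robust timetabling with a single delay is analyzed in \cite{CDDFN09}. Our setting is harder than the makespan case because the objective and the recovery costs add up the effects of many paths, which share one budget.

\section{A location-based view on worst-case scenarios}\label{sec:hub}

\subsection{Scenarios and circulations}

We first put the objective and the recovery costs into a common form.

\begin{ntn}
A \emph{penalty problem} consists of a digraph, a budgeted set $\cU$, a polyhedron $\X$, affine functions $q(x)$ and $l_a(x)$, and coefficients $u_a\in(0,\infty]$, with $u_a=\infty$ on all arcs that have a disturbance. Let
\[
Q(x,\xi)=\min_y\sum_a u_a\,\big(l_a(x)+\xi_a-\nabla_ay\big)^+ .
\]
A point $x\in\X$ is \emph{safe} for a set of scenarios if $Q(x,\xi)\le q(x)$ for all of them.
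\end{ntn}

Arcs with $u_a=\infty$ are hard constraints. A linear objective is expressed through a dual solution $\bar f\ge0$, that is, a vector with $c^\top y=\bar f^\top\nabla y$ for all $y$. Whenever $\nabla y\ge l$ we have
\begin{equation}\label{eq:obj}
c^\top y=\bar f^\top l+\sum_a\bar f_a(\nabla_ay-l_a)^+,
\end{equation}
and each summand is a penalty on a reversed arc. Thus, bounding the worst-case value of an adjustable robust linear program \cite{BGGN04} with recourse constraints $\nabla y\ge l(x)+\xi$ is a penalty problem.

A \emph{circulation} is a nonnegative arc vector that satisfies flow conservation. It is \emph{feasible} if it respects the capacities. By linear programming duality,
\begin{equation}\label{eq:dual}
Q(x,\xi)=\sup\{(l(x)+\xi)^\top f:\ f\mbox{ is a circulation},\ f\le u\}.
\end{equation}

\begin{lemma}\label{le:residual}
Let $Q(x,0)<\infty$. In polynomial time one can construct a capacitated network with costs $s\ge0$, the same disturbances and at most twice as many arcs, such that for all $\xi\in\cU$
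\[
Q(x,\xi)=Q(x,0)+\sup\{(\xi-s)^\top h:\ h\mbox{ is a feasible circulation}\}.
\]
\end{lemma}

\begin{proof}
Let $y^0$ and $f^0$ be primal and dual optimal for $\xi=0$, and put $\rho=\nabla y^0-l(x)$. Replace each arc $a$ by a forward copy with capacity $u_a-f^0_a$ and cost $\rho_a$, and a backward copy with capacity $f^0_a$ and cost $-\rho_a$. Omit copies of capacity zero. The remaining costs are nonnegative by complementary slackness. The disturbances are placed on the forward copies.

A feasible circulation $h=(h^+,h^-)$ gives a circulation $f=f^0+h^+-h^-$ with $h^+\le f\le u$ and $l(x)^\top f=Q(x,0)-s^\top h$. Conversely, every $f$ in \eqref{eq:dual} arises in this way, and on arcs of infinite capacity we may take $h^+_a=f_a$ and $h^-_a=f^0_a$. This proves both inequalities.
\end{proof}

With $\Delta=q(x)-Q(x,0)$, we therefore have to look for $\xi\in\cU$ and a feasible circulation $h$ such that $\xi^\top h>\Delta+s^\top h$.

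\subsection{Hubs and tours}

Until the end of Section~\ref{sec:solve} we work in an arbitrary network with capacities $u$ and costs $s\ge0$. By subdividing arcs, we give each disturbance $b$ an arc of its own, with infinite capacity and zero cost. We call this arc a \emph{hub} and also denote it by $b$.

Let $p\ge0$ be arc prices that vanish on the hubs, and let $\lambda_b\ge0$ be the cost of opening hub $b$. We consider the following location problem.
\begin{quote}
(Hub)\quad Find a set $B$ of hubs with $w(B)\le\Gamma$ and a feasible circulation $h$ such that $\ \sum_{b\in B}\delta_bh_b>p^\top h+\lambda(B)$.
\end{quote}
Flow may pass through any hub, but it earns revenue only at the open ones. We approximate (Hub) using solutions of a much simpler kind.

\begin{ntn}
Let $\theta>0$. A \emph{link} from hub $b$ to hub $b'$ is a flow $0\le\phi\le u$ of value $\theta$ from the head of $b$ to the tail of $b'$; we allow $b=b'$. Let $D_\theta(b,b')$ be the minimum of $p^\top\phi/\theta$ over these links. A \emph{$\theta$-tour} is a cyclic sequence of distinct hubs $b_1,\dots,b_t$, $t\ge1$, with a cheapest link $\phi_i$ from each $b_i$ to $b_{i+1}$, where $b_{t+1}=b_1$. It is \emph{profitable} if
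\[
\sum_i\delta_{b_i}>2\sum_iD_\theta(b_i,b_{i+1}).
\]
\end{ntn}

Links are minimum cost flows, and a profitable tour is a negative cycle for the lengths $2D_\theta(b,b')-\delta_b$. However, the relation between tours and (Hub) is not immediate in either direction.

\begin{example}
Take $t$ parallel hubs and one return arc of capacity $1$. A $1$-tour visits all hubs, but the sum of its links exceeds this capacity by a factor $t$. Conversely, in a solution of (Hub) the flow leaving an open hub may split evenly among many other hubs, so that it does not single out a next hub.
\end{example}

\section{Solving (Hub)}\label{sec:solve}

Throughout, let $\Lambda=\lceil\log_2(16\Gamma)\rceil$. We use the following bound on the integrality gap of the feedback arc set problem.

\begin{lemma}[\cite{Sey95,ENSS98}]\label{le:fas}
There is a positive integer $\sigma=O(\Lambda\log\Lambda)$ with the following property. Let a digraph with at most $\Gamma$ vertices have arc weights $f\ge0$ and arc lengths $z\ge0$, and let every directed cycle have length at least $1$. Then some arc set of weight at most $\sigma f^\top z$ meets all directed cycles.
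\end{lemma}

Loops and parallel arcs are allowed: loops are always deleted, and parallel arcs are merged. Our approximation factor for (Hub) will be
\[
\alpha=2^{16}\Lambda^3\sigma .
\]

\subsection{From tours to circulations}

Although the links of a tour may overload the network, their sum splits into circulations that nearly respect the capacities. Each hub has to be opened in only a few of them.

\begin{lemma}\label{le:uncross}
Given a $\theta$-tour $b_1,\dots,b_t$ with $t\le\Gamma$, one can compute in polynomial time at most $t$ circulations $h^I\le2u$ and sets $B^I\subseteq\{b_1,\dots,b_t\}$ such that every hub lies in at most $\Lambda$ of the sets, and
\[
\sum_Ip^\top h^I=\sum_ip^\top\phi_i,\qquad \sum_I\sum_{b\in B^I}\delta_bh^I_b\ge\theta\sum_i\delta_{b_i}.
\]
\end{lemma}

\begin{proof}
Let $\phi^{\{i\}}\le u$ be the link $\phi_i$ with $\theta$ units added on the hub $b_i$. If $t=1$, this is the required circulation. Otherwise, halve $\{1,\dots,t\}$ recursively into intervals. For each resulting interval $I=\{i,\dots,j\}$ we construct a flow $\phi^I\le u$ of value $\theta$ from the tail of $b_i$ to the tail of $b_{j+1}$.

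Let $I$ have the halves $I'$ and $I''$, whose flows lead from $v$ to $v'$ and from $v'$ to $v''$. If $v=v''$, put $\phi^I=0$; this applies in particular to the full interval. Otherwise, every directed cut separating $v$ from $v''$ separates $v$ from $v'$ or $v'$ from $v''$. By the max-flow min-cut theorem, there is a flow $\phi^I$ of value $\theta$ from $v$ to $v''$ with
\[
\phi^I\le\max\{\phi^{I'},\phi^{I''}\}\le u\qquad\mbox{(componentwise).}
\]
For $|I|\ge2$ put $h^I=\phi^{I'}+\phi^{I''}-\phi^I$ and $B^I=\{b_i:i\in I\}$. Then $h^I$ is a circulation and $h^I\le2u$. Each index lies in at most $\lceil\log_2t\rceil\le\Lambda$ such intervals.

Telescoping gives $\sum_Ih^I=\sum_i\phi^{\{i\}}$, which proves the equation. Moreover, $h^I\ge\phi^{J}-\phi^I$ for either half $J$ of $I$. Telescoping over the intervals that contain $i$ gives $\sum_{I\ni i}h^I\ge\phi^{\{i\}}$. Evaluating this at $b_i$ proves the inequality.
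\end{proof}

\subsection{From circulations to tours}

We now show that a circulation with large revenue contains a profitable tour. This part is purely existential. We need two lemmas on flows in digraphs: the first produces long sequences of links, and the second will be used to close them. For a flow $g$ and a vertex $b$, let $g(b)$ be the amount of flow through $b$.

The first proof combines Mirsky's chain argument \cite{Mir71} with a recursion reminiscent of the counting of important separators \cite{Mar06}.

\begin{lemma}\label{le:chain}
Let $g$ be a source--sink flow of value $W$ in an acyclic digraph. Let $S$ be a set of at most $\Gamma$ inner vertices with weights $\delta_b>0$ and with $g(b)\ge8\theta$. For distinct $b,b'\in S$, write $b\prec b'$ if $\theta$ units can be sent from $b$ to $b'$ within the capacities $g$. Then some chain $b_1\prec\dots\prec b_t$ satisfies
\[
\sum_{b\in S}\delta_b\,g(b)\le2\Lambda W\sum_{i=1}^t\delta_{b_i}.
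\]
\end{lemma}

\begin{proof}
We claim that $\sum_{b\in T}g(b)\le2\Lambda W$ whenever no two vertices of $T\subseteq S$ are related by $\prec$. Decompose $g$ into source--sink paths. For $b,b'\in T$, let $N(b,b')$ be the total weight of the paths on which $b'$ is the next vertex of $T$ after $b$. Let $N_0$ be the diagonal matrix with entries $g(b)$, and put
\[
N_k=N_0(N_0^{-1}N)^k,\qquad M_k=\max_{b,b'\in T}\frac{N_k(b,b')}{\min\{g(b),g(b')\}} .
\]
Then $M_0=1$, and $N_k(b,b)=0$ for $k\ge1$ by acyclicity.

Let $b\ne b'$. A flow in the digraph on $T$ with capacities $N$ yields a flow within the capacities $g$. Hence there is a directed $b$--$b'$ cut $Z$ of $N$-capacity less than $\theta$. The entry $N_k(b,b')$ is a sum over walks with $k$ arcs, each of which uses an arc of $Z$. Therefore
\[
N_k(b,b')\le\sum_{i=0}^{k-1}\sum_{(v,v')\in Z}\frac{N_i(b,v)}{g(v)}\,N(v,v')\,\frac{N_{k-1-i}(v',b')}{g(v')}\le\theta\sum_{i=0}^{k-1}M_iM_{k-1-i}.
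\]
So $M_k\le\frac18\sum_iM_iM_{k-1-i}$. By induction, $8^kM_k$ is at most the $k$-th Catalan number, which is at most $4^k$. Thus $M_k\le2^{-k}$.

Let $\Sigma_k$ be the sum of all entries of $N_k$. We have shown that $\Sigma_\Lambda\le\Gamma2^{-\Lambda}\Sigma_0\le\Sigma_0/16$. On the other hand, column $v$ of $N$ has sum at most $g(v)$, and by induction the same holds for $N_k$. It follows that
\[
\Sigma_k-\Sigma_{k+1}\le\sum_{v\in T}\Big(g(v)-\sum_{v'\in T}N(v,v')\Big)\le W,
\]
because every path has at most one last vertex in $T$. Hence $\Sigma_0-\Lambda W\le\Sigma_0/16$, which proves the claim.

Now let $\omega(b)$ be the largest weight of a chain ending in $b$. If $b\prec b'$, then $\omega(b')-\delta_{b'}\ge\omega(b)$. For every real $z$, the claim therefore applies to $T=\{b:\omega(b)-\delta_b<z\le\omega(b)\}$. Integrating over $0<z\le\max_b\omega(b)$ completes the proof.
\end{proof}

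The second lemma says that typical vertices on a common cycle can exchange a large flow, even if that cycle has very little weight. Its proof uses the entropy method for random walks \cite{KV83,BDKY15}.

\begin{lemma}\label{le:entropy}
Let the circulation $g$ be a sum of directed cycles $C$ with weights $g_C>0$, each of price at most $2L$. Let $S\neq\emptyset$ be a set of at most $\Gamma$ vertices with weights $\delta_b>0$ and with $g(b)\ge64\Lambda\theta$. Then there are sets $S_C\subseteq S\cap C$ such that
\begin{enumerate}
\item $\sum_Cg_C\,\delta(S_C)\ge\frac12\sum_{b\in S}\delta_b\,g(b)$, and
\item for distinct $b,b'\in S_C$, one can send $\theta$ units from $b$ to $b'$ within the capacities $g$ at a price of at most $64\Lambda L$ per unit.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each pair $(C,b)$ with $b\in S\cap C$ a probability proportional to $g_C\delta_b$. Let $b_0,C_1,b_1,C_2,\dots$ be the stationary Markov chain that alternately samples from the two conditional distributions. From $b$ it moves to a cycle $C\ni b$ with probability
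\begin{equation}\label{eq:step}
g_C/g(b)\le g_C/(64\Lambda\theta).
\end{equation}

The conditional entropies $\eta_t=\mathrm H(b_t\mid b_0)$ lie in $[0,\ln\Gamma]$. Hence $\eta_{t+1}-\eta_t\le1/16$ for some $0\le t<16\Lambda$. Let $\nu_b$ and $\nu_C$ be the laws of $b_{t+1}$ given $b_1=b$ and given $C_1=C$, respectively. By the Markov property and stationarity, the expected relative entropy satisfies
\[
\mathbb E\,\mathrm{KL}(\nu_{b_1}\|\nu_{C_1})=\mathrm H(b_{t+1}\mid C_1)-\mathrm H(b_{t+1}\mid b_1)\le\eta_{t+1}-\eta_t\le\tfrac1{16}.
\]
Put $S_C=\{b\in S\cap C:\mathrm{KL}(\nu_b\|\nu_C)\le1/8\}$. Markov's inequality gives the first assertion.

Let $b,b'\in S_C$. By Pinsker's inequality, $\nu_b$ and $\nu_{b'}$ are both within total variation distance $1/4$ of $\nu_C$. So there is a measure $\nu\le\min\{\nu_b,\nu_{b'}\}$ of mass $1/2$. For each vertex $v$, send $\nu(v)$ units from $b$ to $v$ along the $t$-step trajectories from $b$ to $v$, in proportion to their probabilities. Send these units on to $b'$ along the reversed $t$-step trajectories from $b'$ to $v$. Each step, reversed or not, is realized by following its cycle in the direction of the arcs.

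This is a flow of value $1/2$ from $b$ to $b'$, of price at most $2t\cdot2L\le64\Lambda L$ per unit. No trajectory carries more than its probability. By \eqref{eq:step}, the flow is therefore bounded by $2t\,g/(64\Lambda\theta)\le g/(2\theta)$. Multiplying it by $2\theta$ proves the second assertion.
\end{proof}

We can now prove the structural result behind the algorithm.

\begin{lemma}\label{le:tour}
Let $f$ be a feasible circulation and $B$ a set of at most $\Gamma$ hubs with $\sum_{b\in B}\delta_bf_b>\alpha\,p^\top f$. Then, for some integer power $\theta$ of two, there is a profitable $\theta$-tour all of whose hubs $b$ lie in $B$ and satisfy $\theta\le f_b\le2^{10}\Lambda^2\theta$.
\end{lemma}

\begin{proof}
Decompose $f$ into cycles, discard those that avoid $B$, and cut the others at the hubs of $B$. Regard each resulting path as an arc between two hubs, with the weight and the price of that path. We obtain a circulation, again called $f$, in a multigraph with vertex set $B$, and $f(b)=f_b$. Any flow of value $\theta$ from $b$ to $b'$ within the capacities $f$ in this multigraph yields a link of the same price. We work in the multigraph from now on.

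Give an arc $e$ leaving $b$ the length $\len(e)=p_e+\delta_b/\alpha>0$, and extend $\len$ linearly to flows. With $G=\sum_b\delta_bf(b)$ we have $\len(f)\le2G/\alpha$.

\smallskip
\emph{Step 1: Choosing the scales.} Decompose $f$ into cycles by repeatedly subtracting as much as possible of a shortest cycle in the current support. For $j\in\mathbb Z$, let $f^j$ be the sum of the subtracted cycles with length in $[2^j,2^{j+1})$. By the greedy choice, \emph{every} cycle in the support of $f^j$ has length at least $2^j$.

A pair $(b,j)$ with $f^j(b)>0$ contributes $\delta_bf^j(b)$ to $G$ and satisfies $\delta_b<\alpha2^{j+1}$. Discard the pairs with $\delta_b<\alpha2^j/(8\Gamma)$. As a cycle has at most $\Gamma$ vertices, they contribute at most $\alpha\len(f)/8\le G/4$. For each $b$, at most $\Lambda$ values of $j$ remain. Next discard the pairs with $f^j(b)<f(b)/(4\Lambda)$, which contribute at most $G/4$. The remaining pairs contribute at least $G/2\ge\frac\alpha4\sum_j\len(f^j)$. Fix $j$ with $f^j\ne0$ whose remaining pairs contribute at least $\frac\alpha4\len(f^j)$.

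Write $g=f^j$ and $L=2^j$, and let $X$ be the total weight of the cycles forming $g$. Then
\[
LX\le\len(g)\le2LX\qquad\mbox{and}\qquad g(b)\le X\ \mbox{ for all }b.
\]
Vertices with $g(b)\le X/(16\Gamma)$ contribute at most $\alpha LX/8$. The other values $g(b)$ are covered by $\Lambda$ intervals of the form $[\tau,2\tau]$. We thus find $\tau>0$ and $S\subseteq B$ such that $\tau\le g(b)\le f(b)\le8\Lambda\tau$ on $S$ and
\begin{equation}\label{eq:large}
G':=\sum_{b\in S}\delta_b\,g(b)\ \ge\ \frac{\alpha LX}{8\Lambda}=2^{13}\Lambda^2\sigma LX .
\end{equation}
Let $\theta$ be the power of two with $\tau/(128\Lambda)<\theta\le\tau/(64\Lambda)$. All hubs in $S$ satisfy the bounds in the statement.

\smallskip
\emph{Step 2: A potential.} Suppose that $S$ contains no profitable $\theta$-tour. Then the lengths $2D_\theta(b,b')-\delta_b$ admit no negative cycle. So there is $\Psi:S\to\R$ with
\begin{equation}\label{eq:potential}
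\delta_b\le2D_\theta(b,b')+\Psi(b)-\Psi(b')\qquad\mbox{for all }b,b'\in S.
\end{equation}
The cycles of $g$ through $b$ show that $D_\theta(b,b)\le2L$. Hence $\delta_b\le4L$ on $S$.

Apply Lemma~\ref{le:entropy} to $g$ and $S$. By \eqref{eq:potential}, the values of $\Psi$ on a set $S_C$ differ by at most $R=128\Lambda L$. For $i\in\mathbb Z$ put
\[
S^i=\{b\in S:\ iR\le\Psi(b)<(i+2)R\}.
\]
Every vertex of $S$ lies in two of these sets. For each cycle $C$ we can choose an index $i(C)$ with $S_C\subseteq S^{i(C)}$.

\smallskip
\emph{Step 3: Passing to acyclic flows.} Apply Lemma~\ref{le:fas} to the support of $g$ with the lengths $\len/L$. Deleting arcs of total $g$-weight at most $2\sigma X$ makes this support acyclic. The cycles break into paths, possibly single vertices, of total weight at most $2\sigma X$. Join these paths to a new source and a new sink by arcs of length zero. Let $g^i$ be the flow formed by the paths that come from cycles with $i(C)=i$.

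Decompose $g^i$ anew, by repeatedly subtracting as much as possible of a \emph{longest} source--sink path in the current support. Let $g^{ik}$ be the sum of the subtracted paths $P$ with $2^kL\le L+\len(P)<2^{k+1}L$, and let $W^{ik}$ be its value. Every source--sink path in the support of $g^{ik}$ has length less than $2^{k+1}L$. All arcs have length less than $2L$, so only $0\le k<\Lambda$ occur. The new decomposition preserves total value and total length. Hence
\begin{equation}\label{eq:width}
\sum_{i,k}W^{ik}\le2\sigma X,\qquad\sum_{i,k}2^kL\,W^{ik}\le2\sigma LX+\len(g)\le4\sigma LX .
\end{equation}

By Lemma~\ref{le:entropy}, $\sum_{i,k}\sum_{b\in S^i}\delta_bg^{ik}(b)\ge G'/2$. Each vertex occurs in at most $2\Lambda$ terms of this sum. The terms with $g^{ik}(b)<8\theta$ therefore add up to at most $16\Lambda\theta\,\delta(S)\le\tau\delta(S)/4\le G'/4$. With $S^{ik}=\{b\in S^i:g^{ik}(b)\ge8\theta\}$ we get
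\begin{equation}\label{eq:quarter}
G'/4\le\sum_{i,k}\sum_{b\in S^{ik}}\delta_b\,g^{ik}(b).
\end{equation}

\smallskip
\emph{Step 4: Bounding the chains.} Consider a chain $b_1\prec\dots\prec b_t$ in $S^{ik}$ with respect to $g^{ik}$. The number $D_\theta(b_q,b_{q+1})$ is at most the length of a longest $b_q$--$b_{q+1}$ path in the support of $g^{ik}$. By acyclicity these paths concatenate to a path, which extends to a source--sink path in that support. Hence $\sum_{q<t}D_\theta(b_q,b_{q+1})\le2^{k+1}L$. Summing \eqref{eq:potential} along the chain, and using $\delta_{b_t}\le4L$ and $\Lambda\ge4$, gives
\[
\sum_{q=1}^t\delta_{b_q}\le2^{k+2}L+2R+4L\le2^{k+2}L+257\Lambda L .
\]
Lemma~\ref{le:chain}, together with \eqref{eq:width} and \eqref{eq:quarter}, now yields
\[
G'\le8\Lambda\sum_{i,k}W^{ik}\big(2^{k+2}L+257\Lambda L\big)\le8\Lambda(16+514\Lambda)\sigma LX\le4144\Lambda^2\sigma LX .
\]
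This contradicts \eqref{eq:large}.
\end{proof}

\subsection{Computing a bad scenario}

\begin{lemma}\label{le:oracle}
There is an algorithm, polynomial in its input and in a given integer $K$, that either solves (Hub) or fails. It does not fail if there are a set $B$ with $w(B)\le\Gamma$ and a feasible circulation $f$, with all nonzero entries in $[2^{-K},2^K]$, such that
\[
\sum_{b\in B}\delta_bf_b>\alpha\big(p^\top f+\lambda(B)\big).
\]
\end{lemma}

\begin{proof}
Try each power of two $\theta$ between $2^{-K-10}\Lambda^{-2}$ and $2^K$. Call a hub \emph{eligible} if $\theta\delta_b\ge4\Lambda\lambda_b$, and compute $D_\theta$ for all pairs of eligible hubs. Search for a closed walk on eligible hubs that has total weight at most $\Gamma$ and is negative for the lengths $2D_\theta(b,b')-\delta_b$. This is a dynamic program over the first hub, the current hub and the weight used. Such a walk contains a profitable $\theta$-tour of weight at most $\Gamma$. If none is found for any $\theta$, the algorithm fails.

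For a profitable tour on eligible hubs we have
\[
\theta\sum_i\delta_{b_i}>\sum_ip^\top\phi_i+2\Lambda\sum_i\lambda_{b_i}.
\]
One of the pairs from Lemma~\ref{le:uncross} therefore satisfies $\sum_{b\in B^I}\delta_bh^I_b>p^\top h^I+2\lambda(B^I)$. Then $B^I$ and $h^I/2$ solve (Hub).

Now let $B$ and $f$ be as in the statement. Remove from $B$ the hubs with $\delta_bf_b\le\alpha\lambda_b$. Lemma~\ref{le:tour} applies to the remaining set. Its tour has weight at most $\Gamma$, and its $\theta$ is among those tried. All of its hubs are eligible, since $\theta\delta_b\ge\delta_bf_b/(2^{10}\Lambda^2)\ge4\Lambda\lambda_b$.
\end{proof}

It remains to combine several solutions of (Hub) into one scenario. We use multiplicative arc prices, as is standard for packing problems \cite{GK07}.

\begin{theorem}\label{th:scenario}
Consider a network with $m$ arcs (including the hubs), capacities $u$, costs $s\ge0$, a budgeted set $\cU$ and a number $\Delta\ge0$. Let $\mu=\lceil\log_2(4m)\rceil$ and $\kappa_0=12\mu\alpha$. A deterministic polynomial-time algorithm does one of the following.
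\begin{enumerate}
\item It finds $\xi\in\cU$, given by some $\zeta\in\{0,\frac12\}^{\cB}$, and a feasible circulation $h$ with $\xi^\top h>\Delta+s^\top h$.
\item It correctly asserts that $\xi^\top f\le\kappa_0(\Delta+s^\top f)$ for all $\xi\in\cU$ and all feasible circulations $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the second statement is false. Maximizing $\xi^\top f$ over $\cU$ is a continuous knapsack problem in which every item fits, so an integral solution achieves at least half of the optimum. Hence there are $B$ with $w(B)\le\Gamma$ and a feasible $f$ with
\begin{equation}\label{eq:witness}
\sum_{b\in B}\delta_bf_b>6\mu\alpha(\Delta+s^\top f).
\end{equation}
For fixed $B$ these conditions are linear in $f$. We may therefore assume that the nonzero entries of $f$ lie in $[2^{-K},2^K]$, where $K$ is a known polynomial in the input length.

The algorithm starts with $\omega_a=1/m$ for all arcs. In round $i$ it calls Lemma~\ref{le:oracle} with this $K$ and with
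\[
p_a=2s_a+2\mu\Delta\,\omega_a/u_a,\qquad\lambda_b=2\mu\Delta\,w_b/\Gamma .
\]
If the call fails, it asserts the second statement. Otherwise it obtains $(B^i,h^i)$ and multiplies each $\omega_a$ by $1+h^i_a/u_a$. It stops as soon as
\[
\Pi:=\sum_a\omega_a-1+\sum_iw(B^i)/\Gamma\ \ge\ 1 .
\]
The sets $B^i$ are nonempty, so there are at most $\Gamma$ rounds. All links can be chosen acyclic, and all flows can be chosen integral after scaling by a common denominator of the capacities and the values $\theta$. Hence all numbers have polynomial length.

While $\Pi<1$ we have $\sum_a\omega_a<2$. A pair as in \eqref{eq:witness} then satisfies $p^\top f+\lambda(B)\le2s^\top f+6\mu\Delta\le6\mu(\Delta+s^\top f)$, and the call cannot fail. So an assertion of the second statement is always correct.

Suppose that the algorithm stops with $\Pi\ge1$. Put $F=\sum_ih^i$ and $B'=\bigcup_iB^i$. Before the last round we had $\Pi<1$. Hence $w(B')\le2\Gamma$, and $\omega_a<4$ at the end. From $2^z\le1+z$ on $[0,1]$ we get $2^{F_a/u_a}\le m\omega_a<4m$. Thus $h=F/\mu$ is feasible. In each round, $p^\top h^i+\lambda(B^i)$ equals $2s^\top h^i$ plus $2\mu\Delta$ times the increase of $\Pi$. Summing over the rounds gives
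\[
\sum_{b\in B'}\delta_bF_b>2s^\top F+2\mu\Delta .
\]
The first statement follows with $\zeta_b=\frac12$ on $B'$ and $\zeta_b=0$ elsewhere.
\end{proof}

\section{Reduction approaches}\label{sec:reduction}

We use Theorem~\ref{th:scenario} as an approximate separation routine, as was done for covering problems in \cite{FJMM07}. For a penalty problem, $m$ denotes the number of vertices, arcs and disturbances.

\begin{theorem}\label{th:penalty}
There is $\kappa_0=O(\Lambda^4\log\Lambda\,\log m)$ such that, given a penalty problem, one can compute in deterministic polynomial time either a point $x\in\X$ that is safe for $\cU/\kappa_0$, or a finite set $\cU'\subseteq\cU$ for which no point of $\X$ is safe. The scenarios in $\cU'$ are given by vectors $\zeta\in\{0,\frac12\}^{\cB}$.
\end{theorem}

\begin{proof}
Let $x\in\X$. If $Q(x,0)>q(x)$, then $x$ is not safe for $\xi=0$. Otherwise apply Theorem~\ref{th:scenario} to the network of Lemma~\ref{le:residual}, with $\Delta=q(x)-Q(x,0)$. We either learn that $x$ is safe for $\cU/\kappa_0$ or obtain a scenario $\xi$ for which $x$ is not safe.

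Given such a scenario, solving \eqref{eq:dual} yields a vertex $f$ with $(l(x)+\xi)^\top f>q(x)$, or an extreme ray $f$ with $(l(x)+\xi)^\top f>0$. The reverse inequality cuts off $x$ and holds for all points that are safe for $\xi$. Its encoding length has a polynomial bound that does not depend on $x$.

Run the ellipsoid method for rational polyhedra \cite[Section 6.4]{GLS88} with these cuts and the inequalities of $\X$. Stop if a query point is found to be safe for $\cU/\kappa_0$. If this never happens, the method reports emptiness after polynomially many calls. All answers were valid separation answers for the polyhedron defined by $\X$ and the generated cuts, so this polyhedron is empty. Let $\cU'$ consist of the scenarios that produced the cuts.
\end{proof}

We return to (Rec) and obtain our main result.

\begin{theorem}\label{th:main}
Consider an uncertain linear program with difference constraints, a budgeted set $\cU$ and separable recovery costs, as in Section~\ref{sec:model}. There is $\kappa=O(\Lambda^4\log\Lambda\,\log m)$, where $\Lambda=\lceil\log_2(16\Gamma)\rceil$, such that for any rational $\eps$ one can compute in deterministic polynomial time $x\in\X$ and $\cU'\subseteq\cU$ with $|\cU'|\le n+1$ and
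\[
r_\eps(x,\cU/\kappa)\le r^*_\eps(\cU')\le r^*_\eps(\cU).
\]
\end{theorem}

\begin{proof}
The second inequality holds for every subset of $\cU$. The sets $\{x\in\X:d(x,\G_\eps(\xi))\le r\}$ are convex. By Helly's theorem, every finite scenario set therefore has a subset of at most $n+1$ scenarios with the same radius; compare \cite[Theorem 2]{CGS16}. Such a subset is found by deleting scenarios as long as the radius does not change. It thus suffices to find $\cU'$ of polynomial size.

Put $e=\eps-z^*$. If $e<0$, then $\cU'=\{0\}$ has infinite radius and we are done. Otherwise let $\bar f$ be dual optimal for P($0$), so that $\bar f^\top l=z^*$. For $r\ge0$, let $Q_r(x,\xi)$ be the minimum of
\[
\frac1e\sum_a\bar f_a(\nabla_ay-l_a)^+\ +\ \frac1r\sum_iu_i\big(\pm(y_{v_i}-x_{v_i})-\beta_ir\big)^+
\]
subject to $\nabla y\ge l+\xi$. With $q\equiv2$ this is a penalty problem of size $O(m)$, in which the terms of the second sum are arcs between $0$ and $v_i$. By \eqref{eq:gauge} and \eqref{eq:obj},
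\begin{equation}\label{eq:sandwich}
d(x,\G_\eps(\xi))\le r\ \ \Longrightarrow\ \ Q_r(x,\xi)\le2\ \ \Longrightarrow\ \ d(x,\G_{z^*+2e}(\xi))\le2r .
\end{equation}

Start with $\cU'=\{0\}$ and repeat the following. Compute $\rho=r^*_\eps(\cU')$. If $\rho=\infty$, return $x^0$ and $\cU'$. Otherwise apply Theorem~\ref{th:penalty} with $r=2\rho$.
\begin{itemize}
\item If it returns a scenario set, this set becomes the new $\cU'$. By \eqref{eq:sandwich}, its radius exceeds $2\rho$.
\item If it returns a point $x$, then $r_{z^*+2e}(x,\cU/\kappa_0)\le4\rho$ by \eqref{eq:sandwich}. Lemma~\ref{le:scale} with $t=4$ gives $x'\in\X$ with $r_\eps(x',\cU/(4\kappa_0))\le\rho$. Return $x'$ and $\cU'$.
\end{itemize}
Every finite $\rho$ that occurs is the value of a linear program with at most $n+1$ scenarios, each given by some $\zeta\in\{0,\frac12\}^{\cB}$. Its encoding length therefore has a fixed polynomial bound. Since $\rho$ more than doubles in every repetition, there are only polynomially many repetitions. The theorem follows with $\kappa=4\kappa_0$.
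\end{proof}

The result extends to non-polyhedral data. We call
\[
\cU=\Big\{\xi\ge0:\ \sum_{a\in A}\varphi_a(\xi_a)\le1\Big\}
\]
a \emph{separable convex set} if the functions $\varphi_a:\R_{\ge0}\to[0,\infty]$ are convex with $\varphi_a(0)=0$. We assume that $\cU$ is bounded. We also assume that, for rational $z\in(0,1]$, one can compute in polynomial time a point of $\{t:\varphi_a(t)\le z\}$ that is at least half the supremum of this set. Examples are the nonnegative parts of axis-parallel ellipsoids centered at the origin, and their intersections with boxes.

\begin{corollary}\label{cor:general}
Theorem~\ref{th:main} holds for separable convex sets with $\kappa=O(\log^5m\log\log m)$. For both kinds of uncertainty sets, it also holds for Euclidean recovery costs.
\end{corollary}

\begin{proof}
Let $\Gamma$ be the smallest power of two with $\Gamma\ge|A|$. For $0\le j\le\log_2\Gamma$, compute the point $t_{aj}$ for the level $z=2^j/\Gamma$. We may assume that $t_{aj}$ is nondecreasing in $j$, and we put $t_{a,-1}=0$. Let $\hat\cU$ be the budgeted set in which activity $a$ has disturbances of size $\delta_{aj}=t_{aj}-t_{a,j-1}$ and weight $2^j$, omitting those of size zero.

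The inequality $\varphi_a(\sum_j\zeta_{aj}\delta_{aj})\le\sum_j\zeta_{aj}2^j/\Gamma$ holds for $0/1$-vectors $\zeta$, and by convexity on the whole cube. Hence $\hat\cU\subseteq\cU$. Conversely, let $\xi\in\cU$, and let $j_a\geq 0$ be minimal with $\varphi_a(\xi_a)\le2^{j_a}/\Gamma$. Then $\xi_a\le2t_{aj_a}$. The disturbances with $j\le j_a$ have total weight at most $\sum_a(2+4\Gamma\varphi_a(\xi_a))\le6\Gamma$. So $\xi/12\in\hat\cU$. Applying Theorem~\ref{th:main} to $\hat\cU$ proves the first claim.

For the second, let $\psi$ interpolate $t^2$ linearly between the multiples of $1/(4n)$ in $[-1,1]$, and let $\psi=\infty$ outside this interval. Then $t^2\le\psi(t)\le t^2+1/(2n)$ on $[-1,1]$. The norm $\gamma$ with unit ball $\{z:\sum_v\psi(z_v)\le1\}$ has the form \eqref{eq:gauge} with $O(n^2)$ terms, and $\|z\|_2\le\gamma(z)\le2\|z\|_2$. Solve the problem for $\gamma$ and apply Lemma~\ref{le:scale} with $t=2$.
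\end{proof}

In terms of the biobjective problem, the guarantee reads as follows.

\begin{corollary}\label{cor:pareto}
In the settings of Theorem~\ref{th:main} and Corollary~\ref{cor:general}, the following plans can be computed in polynomial time for any rational $\eps$.
\begin{enumerate}
\item A plan $x$ with $r_\eps(x,\cU)\le r^*_\eps(\kappa\cU)$. Thus every point of the Pareto front of (Rec) for $\kappa\cU$ can be matched in both objectives for $\cU$.
\item If $l\ge0$ and $\X=\R^n$, a plan $x$ with $r_{\kappa\eps}(x,\cU)\le\kappa\,r_\eps^*(\cU)$. In this case the Pareto front for $\cU$ itself is approximated within a factor $\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, run the algorithm on $\kappa\cU$. For the second, run it on $\cU$ and multiply the plan by $\kappa$. Since $l\ge0$, we have $\kappa y\in\G_{\kappa\eps}(\xi)$ for all $y\in\G_\eps(\xi/\kappa)$.
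\end{proof}

\section{Limits of approximation}\label{sec:lower}

A set $\cU'$ as in \eqref{eq:main} distinguishes the case $r^*_\eps(\cU)<\infty$ from the case $r^*_\eps(\cU/\kappa)=\infty$. We show that this is hard for small $\kappa$. The construction places the set system of Lund and Yannakakis \cite{LY94} in a recursive tree, following an idea of Halperin and Krauthgamer \cite{HK03}.

We use the hardness of label cover in the following form \cite{ALMSS98,Raz98,Fei98}. For $0<\eta<1/2$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\log(1/\eta))}$ into a simple biregular bipartite graph with sides $I,J$, alphabets $\Sigma,\Sigma'$ of size $\eta^{-O(1)}$, and a map $\pi_{ij}:\Sigma\to\Sigma'$ for each edge. A labeling of $I$ by $\Sigma$ and of $J$ by $\Sigma'$ satisfies the edge $ij$ if $\pi_{ij}$ maps the label of $i$ to that of $j$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most an $\eta$-fraction of them.

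\begin{theorem}\label{th:hard}
For every constant $\kappa\geq 1$, it is NP-hard to distinguish $r^*_\eps(\cU)<\infty$ from $r^*_\eps(\cU/\kappa)=\infty$. Moreover, there is $c_0>0$ such that no polynomial algorithm does so for $\kappa=\log^{c_0}m$, unless all problems in NP can be solved in quasi-polynomial time. This holds for acyclic networks, unit weights, $l=0$, $\X=\R^n$ and any norm.
\end{theorem}

\begin{proof}
Fix an integer $H\ge2$. Take the label cover instance for $\eta=(5H^2)^{-3}$, and let $k=|I|$.

\smallskip
\emph{A set system.} Let $\Omega$ consist of all tuples $(j,i_1,i_2,\chi)$, where $j\in J$, the vertices $i_1,i_2$ are neighbors of $j$ (possibly equal), and $\chi:\Sigma'\to\{1,2\}$. We write $\Pr$ for the uniform measure on $\Omega$ and on its powers. For $i\in I$ and $s\in\Sigma$, let $S_{i,s}$ contain the tuples for which some $q\in\{1,2\}$ has $i_q=i$ and $\chi(\pi_{ij}(s))=q$. Each of these sets has measure $1/k$. If the formula is satisfiable, the $k$ sets given by a satisfying labeling cover $\Omega$.

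Put $\Phi(\beta)=\beta-\beta^2/4$ for $0\le\beta\le2$ and $\Phi(\beta)=1$ for $\beta\ge2$. We claim that, if the formula is unsatisfiable,
\begin{equation}\label{eq:cover}
\mbox{any $\beta k$ of the sets cover a measure of at most }\Phi(\beta)+H^{-2}.
\end{equation}
Assume $\beta\le2$. The chosen sets assign to each $i$ a list of $n_i$ labels, and the mean of the $n_i$ is $\beta$. The probability that $n_{i_1}$ or $n_{i_2}$ exceeds $\eta^{-1/3}$ is at most $4\eta^{1/3}$. The probability that neither does and that the two projected lists intersect is at most $\eta^{1/3}$. Otherwise, label each $i$ randomly from its list, and label each $j$ by projecting a random list entry of a random neighbor; this would satisfy more than an $\eta$-fraction of the edges in expectation.

If the projected lists are disjoint, the tuple is uncovered with probability at least $2^{-n_{i_1}-n_{i_2}}$ over $\chi$. The neighbors $i_1,i_2$ are independent given $j$, so
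\[
\mathbb E\,2^{-n_{i_1}-n_{i_2}}\ge(\mathbb E\,2^{-n_{i_1}})^2\ge(1-\beta/2)^2 .
\]
Since $5\eta^{1/3}=H^{-2}$, this proves \eqref{eq:cover}.

\smallskip
\emph{The network.} Form the tree of all sequences $\nu=(S_1,\dots,S_{|\nu|})$ of at most $H$ sets of the system. Its root is event $0$. The \emph{domain} of $\nu$ is $\Omega_\nu=S_1\times\dots\times S_{|\nu|}\times\Omega^{H-|\nu|}$, which has measure $k^{-|\nu|}$. The tree arc entering $\nu$ is a path of $k^{H-|\nu|}$ activities, each with one disturbance of size $k^{|\nu|-H}$. For each $\omega\in\Omega^H$, add a terminal event. It has undisturbed activities from the root and from all leaves whose domain contains $\omega$. The objective is the average time of the terminal events, and $\Gamma=Hk^H$.

A scenario puts a total delay $\xi_\nu\in[0,1]$ on the tree arc entering $\nu$, subject to $\sum_\nu\Pr(\Omega_\nu)\xi_\nu\le H$. The optimal value of P($\xi$) is the average delay of a longest path $P_\omega$ from the root to $\omega$. If the formula is satisfiable, put $\xi_\nu=1$ for all sequences of sets from the cover. This uses exactly the budget and gives the value $H$.

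\smallskip
\emph{The unsatisfiable case.} Fix a scenario and the paths $P_\omega$. Call a non-root node $\nu$ \emph{heavy} if $\Pr(\nu\in P_\omega)\ge\Pr(\Omega_\nu)/\sqrt H$. The other nodes contribute at most $\sqrt H$ to the optimal value. A heavy node has \emph{generation} $t$ if it is the $t$-th heavy node on its path from the root, and the root has generation $0$. No path contains two nodes of one generation. Hence the measures of the domains in one generation add up to at most $\sqrt H$.

Fix $1\le t\le H$. For a node $\nu$ of generation $q\le t$, let $K_\nu$ be the union of the domains of the generation-$t$ nodes in the subtree of $\nu$. Put $a_q=H^{-1/2}\sum_\nu\Pr(K_\nu)$, where the sum runs over generation $q$. Then $a_t\le1$.

For $\nu$ of generation $q<t$, let $\beta_\nu=\sum_{\nu'}\Pr(K_{\nu'})/\Pr(\Omega_\nu)$, summed over its descendants of generation $q+1$. Fix all coordinates of a random point of $\Omega_\nu$ except coordinate $|\nu|+1$. The corresponding section of $K_\nu$ is a union of sets of the system, one for each contributing child of $\nu$. The expected number of these sets is at most $\beta_\nu k$. By \eqref{eq:cover} and the concavity of $\Phi$,
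\[
\Pr(K_\nu)\le\Pr(\Omega_\nu)\big(\Phi(\beta_\nu)+H^{-2}\big).
\]
This also holds if $\nu$ is a leaf, since then $K_\nu=\emptyset$. Summing over generation $q$, and using concavity again with $\Phi(0)=0$, gives $a_q\le\Phi(a_{q+1})+H^{-2}$.

The function $\Phi$ is nondecreasing and $1$-Lipschitz, and $1/\Phi(z)\ge1/z+1/4$ for $0<z\le1$. Hence $a_0\le4/(t+4)+tH^{-2}\le5/t$. So $P_\omega$ contains at least $t$ heavy nodes with probability at most $5\sqrt H/t$. Summing over $t$, the optimal value of P($\xi$) is at most
\[
\eps:=\big\lceil\sqrt H\,(6+5\ln H)\big\rceil .
\]
The earliest event times lie in $[0,H]$, so $r_\eps(0,\cU)<\infty$.

\smallskip
In the satisfiable case, $r^*_\eps(\cU/\kappa)=\infty$ for all $\kappa<H/\eps$, and $H/\eps>H^{1/3}$ for large $H$. The network has size $N^{H^{O(1)}}$. A large constant $H$ proves the first assertion. The choice $H=\lceil\log_2N\rceil$ gives $\log m\le H^{O(1)}$ and proves the second.
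\end{proof}

It is natural to ask whether our positive results hold for all totally unimodular constraints. The next example suggests that they do not.

\begin{example}\label{ex:flow}
Consider a transportation problem on a bipartite graph with unit supplies. The demands lie in $t\,\cU$, where $\cU=\{\xi\in[0,1]^n:\sum_i\xi_i\le\Gamma\}$. By Hall's condition, all scenarios can be served if and only if
\[
t\le\min\{|N(T)|/|T|:\ 1\le|T|\le\Gamma\},
\]
where $N(T)$ is the set of suppliers adjacent to the customers in $T$. A tightness factor $\kappa$ would therefore estimate the small set bipartite vertex expansion within a factor $\kappa$. For this problem, Chlamt\'a\v c, Dinitz and Makarychev \cite{CDM17} achieve a factor of about $n^{1/4}$. They show that the exponent is optimal under a hypergraph version of the ``dense versus random'' conjecture.
\end{example}

\section{Summary and conclusion}\label{sec:conclusion}

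For difference constraints, the scenarios that determine a recoverable-robust plan can be found in polynomial time, up to a polylogarithmic scaling of the uncertainty set. Table~\ref{tab} lists the results.

\begin{table}[htbp]
\centering\small
\begin{tabular}{p{2.3cm}|p{1.9cm}|p{2.0cm}|p{4.6cm}}
uncertainty set & constraints & rec.\ costs & result\\ \hline\hline
list of extreme points & linear & block norm & exact linear program \cite{CGS16}\\ \hline
budgeted & difference & separable or Euclidean & factor $O(\Lambda^4\log\Lambda\log m)$ with $\Lambda=\lceil\log_2 (16\Gamma)\rceil$ (Theorem~\ref{th:main}, Corollary~\ref{cor:general})\\ \hline
separable convex & difference & separable or Euclidean & factor $O(\log^5m\log\log m)$ (Corollary~\ref{cor:general})\\ \hline
budgeted & difference, acyclic & any norm & no factor $\log^{c_0}m$ unless NP has quasi-polynomial algorithms (Theorem~\ref{th:hard})\\ \hline\hline
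\end{tabular}
\caption{Polynomial-time guarantees for (Rec) with uncertain right-hand side.}\label{tab}
\end{table}

The exponents in the upper and lower bounds do not match. We have not optimized the constants, and the proven factor is too large to be informative for instances of practical size. On the other hand, every scenario found by the tour search belongs to $\cU$ and gives a valid lower bound, so it would be interesting to test the search within exact scenario generation methods. Further open cases are uncertainty sets with many overlapping budgets, general constraints with two variables, and periodic timetabling, where integer variables enter the model.

\end{document}
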